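# Covariance Reducing Models: A Short Derivation of the Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof of the maximum likelihood theorem of Cook & Forzani (2008) for covariance reducing models. The assumptions are theirs: independent Wishart matrices, degrees of freedom no smaller than the number of variables, and a reduction of specified dimension. For a fixed subspace, the sample covariance matrices can be replaced by matrices that satisfy the model, without changing the likelihood on the model. The replacements are block diagonal in a suitable basis, and the inequality $\log x\le x-1$ finishes the proof. We also recover the population characterizations of the model and the Fisher consistency of its objective function.

*Some key words:* Central subspace; Dimension reduction; Moment matching; Profile likelihood; Wishart distribution.

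## 1. Introduction

Suppose that a random vector in $\mathbb R^p$ has positive definite covariance matrices $\Sigma_1,\dots,\Sigma_h$ in $h\ge2$ populations. Spectral models, such as those of Flury (1987) and Boik (2002), compare these matrices through their eigenvectors. Cook & Forzani (2008) looked instead for a few linear combinations whose sample covariance matrices carry all the information on the differences between populations. Their main result, their Proposition 3, gives the maximum likelihood estimators of the resulting model in terms of one optimization over subspaces.

Their proof describes the model through a noncentral Wishart distribution and a cycle of matrix identities. It then splits each Wishart matrix into three components, changes parameters, maximizes over three groups of parameters in turn, and transforms back. The related treatment of normal populations with unequal means in Cook & Forzani (2009) also works with marginal and conditional distributions. Factoring a normal likelihood in this way is a classical device (Anderson, 1957).

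The proof given here does not factor the likelihood, and its ingredients have a different history. Dempster (1972) showed that a normal model with prescribed zeros in the inverse covariance matrix is fitted by matching moments; see Sturmfels & Uhler (2010) for general linear constraints. The underlying decomposition of the likelihood is a case of the Pythagorean identity of Csiszár (1975). Adjusting one margin of a covariance matrix is the basic step of the iterative scaling of Speed & Kiiveri (1986). Our contribution is to apply these ideas to covariance reducing models, where one such adjustment of the pooled matrix matches all the required moments. The estimators themselves are due to Cook & Forzani (2008).

We describe the model in §2, state the estimation theorem in §3 and treat Fisher consistency in §4. The proofs are compared in §5 and given in the Appendix. Beyond linear algebra and elementary measure theory, they take only the Wishart density as known.

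We write $\operatorname{span}(B)$ for the column space of $B$, and $\mathcal G_{(d,p)}$ for the set of $d$-dimensional subspaces of $\mathbb R^p$. For $\mathcal S\in\mathcal G_{(d,p)}$, the columns of $\alpha$ and $\alpha_0$ are orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and $P_{\mathcal S}=\alpha\alpha^T$. For positive definite $V$, let $P_{\alpha(V)}=\alpha(\alpha^TV\alpha)^{-1}\alpha^TV$, the projection onto $\mathcal S$ in the inner product $V$. The symbol $|\cdot|_0$ denotes the product of the nonzero eigenvalues, so that $|P_{\mathcal S}VP_{\mathcal S}|_0=|\alpha^TV\alpha|$. Empty products equal one.

## 2. Population results

### 2·1. *Covariance reductions*

Let $\widetilde\Sigma_g$ be the sample covariance matrix of population $g$, on $n_g\ge p$ degrees of freedom, and put
$$
S_g=n_g\widetilde\Sigma_g,\quad n=\sum_g n_g,\quad f_g=n_g/n,\quad \Sigma=\sum_g f_g\Sigma_g,\quad \widehat\Sigma=\sum_g f_g\widetilde\Sigma_g .
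$$
Following Cook & Forzani (2008), call $\mathcal S$ a dimension reduction subspace if, at a common number $m\ge p$ of degrees of freedom,
$$
\text{the conditional law of } S_g \text{ given } \alpha^TS_g\alpha \text{ is the same for all } g. \tag{1}
$$
Until §4 the $S_g$ are independent, with Wishart distributions $W(\Sigma_g,p,n_g)$. For $m\ge p$, the density of $W(V,p,m)$ on the positive definite matrices is
$$
k_{m,p}\,|S|^{(m-p-1)/2}\,|V|^{-m/2}\exp\{-\operatorname{tr}(V^{-1}S)/2\}, \tag{2}
$$
where $k_{m,p}$ depends only on $m$ and $p$ (Muirhead, 1982, Theorem 3.2.1).

**Proposition 1.** *For Wishart matrices and any $m\ge p$, condition (1) holds if and only if there are symmetric matrices $M_g$ such that*
$$
\Sigma_g^{-1}=\Sigma_1^{-1}+\alpha M_g\alpha^T,\qquad g=1,\dots,h. \tag{3}
$$

By symmetry, (3) is equivalent to $\operatorname{span}(\Sigma_g^{-1}-\Sigma_1^{-1})\subseteq\mathcal S$ for all $g$, and also to $\Sigma_g^{-1}\alpha_0$ being constant in $g$. Criteria of this kind are familiar from work on linear sufficiency and quadratic discrimination (Peters et al., 1978; Schott, 1993). Let $\Theta(\mathcal S)$ be the set of positive definite $h$-tuples $(\Sigma_1,\dots,\Sigma_h)$ that satisfy (3).

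The next proposition recovers Proposition 1 of Cook & Forzani (2008). It is not needed for estimation.

**Proposition 2.** *For any positive definite $\Sigma_1,\dots,\Sigma_h$, each of the following statements, required for all $g$, is equivalent to (3):*

(i) $\Sigma_g^{-1}\alpha_0=\Sigma^{-1}\alpha_0$;

(ii) $P_{\alpha(\Sigma_g)}=P_{\alpha(\Sigma)}$ *and* $\Sigma_g\{I_p-P_{\alpha(\Sigma_g)}\}=\Sigma\{I_p-P_{\alpha(\Sigma)}\}$;

(iii) $\Sigma_g=\Sigma+P_{\alpha(\Sigma)}^T(\Sigma_g-\Sigma)P_{\alpha(\Sigma)}$;

(iv) $\Sigma_g^{-1}=\Sigma^{-1}+\alpha\{(\alpha^T\Sigma_g\alpha)^{-1}-(\alpha^T\Sigma\alpha)^{-1}\}\alpha^T$;

(v) $P_{\alpha(\Sigma_g)}$ *and* $\Sigma_g\{I_p-P_{\alpha(\Sigma_g)}\}$ *do not depend on $g$.*

### 2·2. *Central subspaces*

The subspaces that satisfy (3) are exactly those that contain
$$
\mathcal M=\sum_{g=2}^h\operatorname{span}(\Sigma_g^{-1}-\Sigma_1^{-1}). \tag{4}
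$$
They are therefore closed under intersection, which is Proposition 2 of Cook & Forzani (2008). In the Wishart case the smallest dimension reduction subspace, called the central subspace $\mathcal C$, thus exists and equals $\mathcal M$.

## 3. Estimation of $\mathcal C$ with $d$ specified

By (2), the log likelihood is
$$
\ell(\Sigma_1,\dots,\Sigma_h)=c+\frac{np}2-\sum_g\frac{n_g}2\left\{\log|\Sigma_g|+\operatorname{tr}(\Sigma_g^{-1}\widetilde\Sigma_g)\right\}, \tag{5}
$$
where $c$ depends only on $p$, the $n_g$ and the $\widetilde\Sigma_g$. For $\mathcal S\in\mathcal G_{(d,p)}$ define
$$
F_g(\mathcal S)=\widehat\Sigma+P^T(\widetilde\Sigma_g-\widehat\Sigma)P,\qquad P=P_{\alpha(\widehat\Sigma)}, \tag{6}
$$
and write $F(\mathcal S)$ for the $h$-tuple of these matrices. The meaning of (6) is plainest in coordinates where $\widehat\Sigma=I_p$ and $\mathcal S$ is spanned by the first $d$ axes. There $F_g$ keeps the leading $d\times d$ block of $\widetilde\Sigma_g$ and replaces every other entry by its pooled value.

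**Proposition 3.** *Let the $S_g$ be independent Wishart matrices with $n_g\ge p$ and $h\ge2$, and fix $0\le d\le p$.*

(a) *For each $\mathcal S\in\mathcal G_{(d,p)}$, the unique maximizer of $\ell$ over $\Theta(\mathcal S)$ is $F(\mathcal S)$, and the maximum is*
$$
L_d(\mathcal S)=c-\frac n2\log|\widehat\Sigma|+\frac n2\log|P_{\mathcal S}\widehat\Sigma P_{\mathcal S}|_0-\sum_g\frac{n_g}2\log|P_{\mathcal S}\widetilde\Sigma_gP_{\mathcal S}|_0 . \tag{7}
$$

(b) *The function $L_d$ attains its maximum on $\mathcal G_{(d,p)}$. Under $\dim(\mathcal C)\le d$, the maximum likelihood estimators of $(\Sigma_1,\dots,\Sigma_h)$ are exactly the tuples $F(\widehat{\mathcal C})$, where $\widehat{\mathcal C}$ maximizes $L_d$. For each of them the estimator of $\Sigma$ is $\widehat\Sigma$.*

(c) *With probability one, every maximizer $\widehat{\mathcal C}$ is the central subspace of $F(\widehat{\mathcal C})$. Hence $\widehat{\mathcal C}$ is a maximum likelihood estimator of $\mathcal C$, and (b) also holds under $\dim(\mathcal C)=d$.*

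Parts (a) and (b) are the theorem of Cook & Forzani (2008). Part (c) checks a point they left implicit, that the fitted central subspace has the specified dimension. The maximizer of $L_d$ is not claimed to be unique.

**Corollary 1.** *If every $\widetilde\Sigma_g$ is replaced by $A\widetilde\Sigma_gA^T$, with $A$ nonsingular, then the maximizers of $L_d$ become $A^{-T}\widehat{\mathcal C}$ and the fitted matrices become $AF_g(\widehat{\mathcal C})A^T$.*

## 4. Central mean subspaces

The subspace $\mathcal M$ in (4) is defined whatever the distribution of the data. It is the central mean subspace of Cook & Forzani (2008). Their Fisher consistency result follows from Proposition 3(a) on using the population matrices as data. Let $L_0=c-(n/2)\log|\widehat\Sigma|$.

**Proposition 4.** *Let the $\Sigma_g$ be positive definite, let the $f_g>0$ be fixed with sum one, and let $d=\dim(\mathcal M)$. Then $\mathcal M$ is the unique maximizer over $\mathcal G_{(d,p)}$ of*
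$$
K_d(\mathcal S)=\frac12\log|P_{\mathcal S}\Sigma P_{\mathcal S}|_0-\sum_g\frac{f_g}2\log|P_{\mathcal S}\Sigma_gP_{\mathcal S}|_0 .
$$
*If $n_g/n\to f_g$ and $\widetilde\Sigma_g\to\Sigma_g$ in probability for every $g$, then $\{L_d(\mathcal S)-L_0\}/n\to K_d(\mathcal S)$ in probability for each $\mathcal S$.*

## 5. Discussion

The route from definition (1) to the profile likelihood (7) consists of a density ratio, a Gram–Schmidt basis, a trace identity and a scalar inequality.

The shortest alternative known to us streamlines the original proof by working with normal vectors. One fits a separate distribution to $\alpha^TX$ in each population and a common regression of $\alpha_0^TX$ on $\alpha^TX$. That argument still needs the conditional normal distribution, a check that the new parameters vary freely, the maximum likelihood solution of multivariate regression, and the determinant formula for a Schur complement. The estimates must then be reassembled to obtain $\widehat\Sigma$ and (6).

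None of these steps occurs here, and nothing is differentiated. Nor do we call on the existence and uniqueness theory for exponential families. The single identity (A4) below gives the maximum, the maximizer and its uniqueness for a fixed subspace.

## Appendix

### *Proofs*

*Proof of Proposition 1.* Put $\Delta=\Sigma_g^{-1}-\Sigma_1^{-1}$ and $T=\alpha^TS\alpha$. By (2), the ratio of the densities of $W(\Sigma_g,p,m)$ and $W(\Sigma_1,p,m)$ is a constant times $\exp\{-\operatorname{tr}(\Delta S)/2\}$.

The two distributions have the same conditional law given $T$ if and only if this ratio is almost everywhere a function of $T$. Indeed, if the conditional laws agree, the ratio equals that of the marginal densities of $T$. Conversely, reweighting by a positive function of $T$ does not alter the conditional law.

In the basis $(\alpha,\alpha_0)$, $T$ is the leading block of $S$, and $\operatorname{tr}(\Delta S)$ is a linear form in the entries of $S$ on and above the diagonal. An affine function that is almost everywhere constant on a nonempty open set is constant. Fixing $T$ and using Fubini's theorem, we see that the form is almost everywhere a function of $T$ if and only if the coefficients of all other entries vanish. This says that $\Delta=\alpha M_g\alpha^T$ for a symmetric $M_g$. $\square$

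*Proof of Proposition 2.* The matrix $\alpha(\alpha^TV\alpha)^{-1}\alpha^T$ is the same for every basis $\alpha$ of $\mathcal S$, orthonormal or not. Under a change of basis $V\mapsto G^TVG$, $\mathcal S\mapsto G^{-1}\mathcal S$, this matrix and $V^{-1}$ both transform as $B\mapsto G^{-1}BG^{-T}$, while $P_{\alpha(V)}\mapsto G^{-1}P_{\alpha(V)}G$. Since (i) means $\operatorname{span}(\Sigma_g^{-1}-\Sigma^{-1})\subseteq\mathcal S$, all the statements are invariant. By Gram–Schmidt we may thus take $\Sigma=I_p$ and $(\alpha,\alpha_0)=I_p$.

If (3) holds, then $B=\Sigma_g^{-1}\alpha_0$ is constant in $g$. Averaging $\alpha_0=\Sigma_gB$ with weights $f_g$ gives $B=\alpha_0$. Hence
$$
\Sigma_g=\operatorname{diag}(\alpha^T\Sigma_g\alpha,\,I_{p-d}),
$$
and (i)–(v) follow by inspection.

Conversely, (iii) is this block form, which gives (iv), and (iv) $\Rightarrow$ (i) $\Rightarrow$ (3). Clearly (ii) implies (v). Under (v), both $N=I_p-P_{\alpha(\Sigma_g)}$ and $H=\Sigma_gN$ are constant in $g$. The matrix $H$ has rank $p-d$ and $\alpha^TH=0$, so $\operatorname{span}(H)=\mathcal S^\perp$. As $\Sigma_g^{-1}H=N$, the matrices $\Sigma_g^{-1}$ agree on $\mathcal S^\perp$, which is (3). $\square$

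*Proof of Proposition 3.* (a) Write $F_g=F_g(\mathcal S)$.

*Step 1: the $F_g$ satisfy the model.* By Gram–Schmidt, choose a square matrix $G=(G_1,G_0)$ with $G^T\widehat\Sigma G=I_p$ and $\operatorname{span}(G_1)=\mathcal S$. Then $PG=(G_1,0)$, so (6) gives
$$
G^TF_gG=\operatorname{diag}(A_g,I_{p-d}),\qquad A_g=G_1^T\widetilde\Sigma_gG_1 .
$$
Thus $F_g$ is positive definite and $F_g^{-1}=G_1A_g^{-1}G_1^T+G_0G_0^T$, so that $F(\mathcal S)\in\Theta(\mathcal S)$. Taking determinants,
$$
\frac{|F_g|}{|\widehat\Sigma|}=\frac{|G_1^T\widetilde\Sigma_gG_1|}{|G_1^T\widehat\Sigma G_1|}=\frac{|\alpha^T\widetilde\Sigma_g\alpha|}{|\alpha^T\widehat\Sigma\alpha|}, \tag{A1}
$$
since the ratio does not depend on the basis of $\mathcal S$. Therefore $L_d(\mathcal S)=c-\sum_g(n_g/2)\log|F_g|$.

*Step 2: the $F_g$ can replace the data.* Let $R_g=\widetilde\Sigma_g-F_g$. From (6), $P\alpha=\alpha$ and the definition of $\widehat\Sigma$,
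$$
\alpha^TR_g\alpha=0,\qquad \sum_gn_gR_g=0. \tag{A2}
$$
For any tuple that satisfies (3), it follows that
$$
\sum_gn_g\operatorname{tr}(\Sigma_g^{-1}R_g)=\operatorname{tr}\Big(\Sigma_1^{-1}\sum_gn_gR_g\Big)+\sum_gn_g\operatorname{tr}(M_g\,\alpha^TR_g\alpha)=0. \tag{A3}
$$
So on $\Theta(\mathcal S)$ we may put $F_g$ in place of $\widetilde\Sigma_g$ in the trace in (5).

*Step 3: maximization.* Let $\lambda_{g1},\dots,\lambda_{gp}>0$ be the eigenvalues of $\Sigma_g^{-1/2}F_g\Sigma_g^{-1/2}$. Then $\operatorname{tr}(\Sigma_g^{-1}F_g)=\sum_i\lambda_{gi}$ and $\log|\Sigma_g|=\log|F_g|-\sum_i\log\lambda_{gi}$. On $\Theta(\mathcal S)$, therefore,
$$
\ell(\Sigma_1,\dots,\Sigma_h)=L_d(\mathcal S)-\sum_g\frac{n_g}2\sum_{i=1}^p(\lambda_{gi}-1-\log\lambda_{gi}). \tag{A4}
$$
Each summand is nonnegative and vanishes only when $\lambda_{gi}=1$. Hence $\ell\le L_d(\mathcal S)$, with equality exactly when $\Sigma_g=F_g$ for all $g$. This proves (a).

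(b) The function $L_d$ is continuous in $\alpha$, which ranges over a compact set, so its maximum is attained. By §2·2, the model $\dim(\mathcal C)\le d$ is the union of the sets $\Theta(\mathcal S)$ over $\mathcal G_{(d,p)}$. Part (a) then identifies the maximizers of $\ell$, and (A2) gives $\sum_gf_gF_g=\widehat\Sigma$.

(c) The central subspace $\mathcal T$ of $F=F(\widehat{\mathcal C})$ lies in $\widehat{\mathcal C}$. Suppose that $\dim(\mathcal T)<d$. Given $v\in\mathbb R^p$, choose $\mathcal S\in\mathcal G_{(d,p)}$ containing $\mathcal T$ and $v$. Then $F$ belongs to $\Theta(\mathcal S)$ and maximizes $\ell$ there, so $F=F(\mathcal S)$ by (a). Now (A2) gives $v^TF_gv=v^T\widetilde\Sigma_gv$. As $v$ is arbitrary, $F_g=\widetilde\Sigma_g$ for all $g$.

It follows that $\widetilde\Sigma_2^{-1}(\widetilde\Sigma_1-\widetilde\Sigma_2)\widetilde\Sigma_1^{-1}=F_2^{-1}-F_1^{-1}$ has rank less than $d\le p$, so $|\widetilde\Sigma_1-\widetilde\Sigma_2|=0$. This event has probability zero, because the determinant is a nonzero polynomial and $(\widetilde\Sigma_1,\widetilde\Sigma_2)$ has a density. $\square$

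*Proof of Corollary 1.* Use $A^{-T}\alpha$ as a basis of $A^{-T}\mathcal S$. The last ratio in (A1) is unchanged, so $L_d$ changes only by a term free of $\mathcal S$. The projection $P$ becomes $A^{-T}PA^T$, and substitution in (6) gives $AF_gA^T$. $\square$

*Proof of Proposition 4.* The convergence follows from (7) by continuity. The proof of Proposition 3(a) is purely algebraic and holds for any positive weights, so we may apply it with $\widetilde\Sigma_g=\Sigma_g$ and $n_g=f_g$. Up to a constant free of $\mathcal S$, $K_d(\mathcal S)$ is then the maximum of $\ell$ over $\Theta(\mathcal S)$.

The case $\mathcal S=\mathbb R^p$ shows that the unrestricted maximum of $\ell$ is attained only at $(\Sigma_1,\dots,\Sigma_h)$. The restricted maximum reaches this value if and only if that tuple lies in $\Theta(\mathcal S)$, that is, if and only if $\mathcal M\subseteq\mathcal S$. The only such subspace of dimension $d$ is $\mathcal M$. $\square$
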